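\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}

\title{The Exact Price of Quadratic Certificates for Neural Network Estimators: Applications in Fault Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost when the noise sensitivity of a neural network estimator is certified with a quadratic storage function. Nothing is lost for linear systems, and the same was recently shown for static nonlinear maps when the network may be redesigned. We prove that this fails for nonlinear estimators with memory. For autoregressive estimators that use $N$ past measurements, the worst-case ratio of the best certifiable incremental gain to the true gain is exactly $\sqrt{N+1}$, even when the estimator may be replaced by a causal model of any size and architecture. In particular, recurrent equilibrium networks and causal Lipschitz convolutional networks are not universal for a prescribed gain, not even up to a constant factor. A delay of $D$ steps lowers the ratio to at most $\sqrt{1+N/(D+1)}$, with equality whenever $D+1$ divides $N$. We apply this trade-off to the tuning of an anomaly detector.
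\end{abstract}

\section{Introduction}
A model-based detector compares each measurement with a prediction made from earlier measurements. When a neural network makes the prediction, a guarantee on false alarms requires a bound on how the network transmits sensor noise. Hashemi, Fazlyab and Ruths \cite{hfr} obtain one by passing $N+1$ confidence ellipsoids through an autoregressive network, extending the semidefinite program (SDP) of \cite{fmp}. Their guarantee weakens as the window grows, and in their two experiments it is $14.26\%$ and $22.62\%$ against observed rates of $0.7\%$ and zero. They mention recurrent estimators as an alternative architecture.

Any analysis that treats one window at a time pays for a noise sample in all $N+1$ windows that contain it. Dissipativity \cite{willems} pays for it once, by bounding the incremental $\ell_2$ gain of the estimator as a dynamical system. To obtain an SDP, one combines a quadratic storage function with quadratic constraints on the neurons \cite{lipsdp}. This is the basis of robust recurrent networks \cite{rrnn}, recurrent equilibrium networks \cite{ren}, and Lipschitz convolutional networks \cite{pauli}.

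Such a certificate can be loose for a particular network. The more basic question is whether the looseness can be designed away: \emph{can every estimator be reproduced by some model whose certified gain is close to the true gain?} For linear systems the answer is yes, by the bounded real lemma. For static maps, a version of the question was raised in \cite{anil} and recently answered affirmatively by Goujon \cite{goujon} and by Murari, Furuya and Sch\"onlieb \cite{murari}. Approximation results for dynamic models based on fading memory \cite{boydchua} do not control the certified gain. To our knowledge the nonlinear dynamic case has remained open.

We show that the answer is no, and we compute the loss. Among estimators with $N$ past measurements, gain at most one and output norm at most one, the worst-case uniform distance to the causal models certified at level $\gamma$ is exactly
\begin{equation}\label{eq:headline}
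\max\Big\{0,\ 1-\frac{\gamma}{\sqrt{N+1}}\Big\}.
\end{equation}
Thus there are ReLU estimators of gain one for which every model certified at a level well below $\sqrt N$ is hardly more accurate than the zero predictor. The loss is caused by the need to answer immediately, and it disappears as the permitted delay grows. Theorem~\ref{thm:upper} constructs the delayed models and Theorem~\ref{thm:lower}, our main result, gives the matching lower bound. We also obtain a scalar system of gain one that has no quadratic certificate at any level or delay.

The lower bound accumulates a Hilbert space inequality over many scales. This strategy comes from metric embedding theory, notably the diamond and Laakso graphs \cite{nr,laakso}. The upper bound averages over block positions, as in cycle spinning \cite{cd}.

\section{Background}
We adopt the setting of \cite{hfr}. The system and its measurements are
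\begin{equation}
x_{k+1}=\mathcal F(x_k),\qquad y_k=Hx_k+v_k\in\R^p .
\end{equation}
The noise has zero mean and a nonsingular covariance, which we normalize to the identity. Write $y_k^*=Hx_k$ and $\Y_{k,N}=(y_{k-N},\dots,y_k)$. An \emph{estimator} is a map $f:\R^{p(N+1)}\to\R^p$, and $f(\Y_{k,N})$ is its prediction of $y_{k+1}$. We write $|\cdot|$ for Euclidean and Hilbert space norms. The prefix $\Delta$ denotes the difference between the values of a quantity under two measurement sequences.

\begin{definition}
The \emph{gain} of $f$ is the least $L$ such that
\begin{equation}\label{eq:gain}
\sum_{k=N}^K|\Delta f(\Y_{k,N})|^2\le L^2\sum_{k=0}^K|\Delta y_k|^2
\end{equation}
for all $K\ge N$ and all pairs of measurement sequences.
\end{definition}

\begin{definition}\label{def:cert}
A \emph{model} is any family of maps $\pi_k=\pi_k(y_0,\dots,y_k)\in\R^p$. It \emph{reproduces $f$ with delay $D$ and error $\eta$ on radius $R$} if
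\[
|\pi_{k+D}-f(\Y_{k,N})|\le\eta\qquad\text{for all }k\ge N
\]
whenever all $|y_j|\le R$. It has a \emph{quadratic certificate of level $\gamma$} if, for every horizon $K$, there are maps $\xi_k=\xi_k(y_0,\dots,y_{k-1})$ into Hilbert spaces, with $\xi_0$ constant, such that
\begin{equation}\label{eq:cert}
|\Delta\xi_{k+1}|^2+|\Delta\pi_k|^2\le|\Delta\xi_k|^2+\gamma^2|\Delta y_k|^2
\end{equation}
for $0\le k\le K$ and all pairs of measurement sequences.
\end{definition}

\begin{remark}\label{rem:cover}
The maps $\xi_k$ are arbitrary, so every nonlinear lifting of the state is allowed. The definition covers the following certificates.
\begin{enumerate}
\item A state-space model with a fixed initial state and incremental storage $\Delta s_k^\top P\Delta s_k$, $P\succeq0$, as in \cite{rrnn,ren}. Take $\xi_k=P^{1/2}s_k$.
\item A cascade of nonexpansive static maps and causal finite-dimensional linear filters of gain at most one. Add the storage functions given by the bounded real lemma.
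\item A bound $|\Delta f|^2\le\sum_{i=0}^N\tau_i|\Delta y_{k-i}|^2$, the incremental counterpart of the multipliers in \cite{hfr}. The storage is $\sum_{i\ge1}(\tau_i+\dots+\tau_N)|\Delta y_{k-i}|^2$ and $\gamma^2=\sum_i\tau_i$.
\item The SDP of \cite{lipsdp} with diagonal multipliers, applied to a causal network unrolled in time (see the Appendix).
\end{enumerate}
A certificate valid only for $|y_k|\le R$ becomes global if each measurement is first projected onto that ball.
\end{remark}

\section{Gain-Based Anomaly Detector}
We first explain how the certified level enters the tuning of a detector. Under normal operation, assume that $y^*_{k+1}=f(\Y^*_{k,N})$ and $|y_k^*|\le R$.

\begin{definition}\label{def:det}
Let $\pi$ reproduce $f$ with delay $D$ and error $\eta$ on radius $R$. The detector with threshold $\alpha>0$ raises an alarm for the index $k\ge N$ if
\[
|y_{k+1}-\pi_{k+D}|>\eta+\alpha .
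\]
\end{definition}

\begin{proposition}\label{prop:far}
If $\pi$ has a quadratic certificate of level $\gamma$, then the expected long-run fraction of false alarms is at most $p(1+\gamma)^2/\alpha^2$.
\end{proposition}

\begin{proof}
Compare the sequences $y$ and $y^*$. An alarm implies $|v_{k+1}-\Delta\pi_{k+D}|>\alpha$. Summing \eqref{eq:cert} and using the triangle inequality gives
\[
\sum_{k=N}^K|v_{k+1}-\Delta\pi_{k+D}|^2\le(1+\gamma)^2\sum_{k=0}^{K+D+1}|v_k|^2 .
\]
The left side is at least $\alpha^2$ times the number of alarms. Take expectations, divide by $K$, and let $K\to\infty$.
\end{proof}

No independence or Gaussian assumption is needed. At a prescribed false alarm rate, the threshold is proportional to $1+\gamma$. The next two sections determine how small $\gamma$ can be made. By scaling the output we may assume that $f$ has gain at most one.

\section{Certification with Delay}
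To obtain a ReLU network we use the following static result.

\begin{lemma}[\cite{goujon,murari}]\label{lem:static}
Every $1$-Lipschitz map between Euclidean spaces is a limit, uniformly on compact sets, of feedforward ReLU networks whose weight matrices all have spectral norm at most one.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $f$ have gain at most one, let $D\ge0$, and set
\[
\Gamma=\sqrt{1+N/(D+1)} .
\]
Some model with a quadratic certificate of level $\Gamma$ reproduces $f$ exactly with delay $D$. For any $R,\eta>0$, some recurrent ReLU network reproduces $f$ with delay $D$ and error $\eta$ on radius $R$, and is certified at level $\Gamma$ by a linear matrix inequality with diagonal storage and diagonal multipliers.
\end{theorem}

\begin{proof}
By \eqref{eq:gain} with $K=N+D$, the block map
\[
\Psi(\Y_{k,N+D})=\big(f(\Y_{k-j,N})\big)_{j=0}^D
\]
is $1$-Lipschitz. Let $\psi_k=(\psi_k^0,\dots,\psi_k^D)=\Psi(\Y_{k,N+D})$, with $y_k=0$ and $\psi_k=0$ for $k<0$, and put
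\[
\pi_k=\frac1{D+1}\sum_{j=0}^D\psi^j_{k-D+j}.
\]
For $k\ge N+D$ each summand equals $f(\Y_{k-D,N})$.

The component $\psi_i^j$ is computed at time $i$ and used once, at time $i+D-j$. Let the state consist of the last $N+D$ measurements and the components not yet used. Define the storage $V_k=|\Delta\xi_k|^2$ by
\begin{align*}
(D+1)V_k={}&\sum_{i=1}^{N+D}(N+D+1-i)|\Delta y_{k-i}|^2\\
&+\sum_{(i,j):\ i<k\le i+D-j}|\Delta\psi_i^j|^2 .
\end{align*}
Then
\begin{align*}
(D+1)&(V_{k+1}-V_k)=(N+D+1)|\Delta y_k|^2\\
&-\big(|\Delta\Y_{k,N+D}|^2-|\Delta\psi_k|^2\big)-\sum_{j=0}^D|\Delta\psi^j_{k-D+j}|^2 .
\end{align*}
The bracket is nonnegative, and the last sum is at least $(D+1)|\Delta\pi_k|^2$. This is \eqref{eq:cert} with $\gamma=\Gamma$.

For the second claim, replace $\Psi$ by a network from Lemma~\ref{lem:static} that is within $\eta$ of it when all $|y_j|\le R$. Each $\pi_k$ changes by at most $\eta$. For a layer $z^+=\max(0,a)$ with $a=Wz+c$,
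\begin{align*}
|\Delta z|^2-|\Delta z^+|^2={}&\big(|\Delta z|^2-|W\Delta z|^2\big)+|\Delta a-\Delta z^+|^2\\
&+2(\Delta z^+)^\top(\Delta a-\Delta z^+).
\end{align*}
The first two terms are positive semidefinite forms, and the third is the usual slope constraint. The output layer contributes only a term of the first kind. Summing over the layers proves the matrix inequality, with all multipliers equal to $1/(D+1)$.
\end{proof}

For an estimator of gain $L$, Proposition~\ref{prop:far} therefore guarantees a false alarm rate of at most $\mathcal A$ with $\alpha=(1+L\Gamma)\sqrt{p/\mathcal A}$. A delay of $N$ steps already gives $\Gamma<\sqrt2$.

\section{Limits of Certification}
We now build an estimator that receives a data vector $u$ and then answers $T$ queries. For every sequence of queries, the $T$ answers are jointly almost $1$-Lipschitz in $u$. Answer $t$ oscillates with unit slope along the lines of a grid, and query $t$ specifies where that grid lies.

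A certificate must retain enough of $u$ to serve every position of the next, much coarser, grid. Because the storage is quadratic, it must then also have unit slope along the current grid. The costs of the $T$ answers therefore add up.

\subsection{Answers with Small Joint Gain}
Fix $T\ge1$, $\kappa\in(0,1)$, and a dimension $d$ with
\begin{equation}\label{eq:dim}
T^2d^2e^{-d\kappa^2/2}<1 .
\end{equation}
There are rational orthogonal $d\times d$ matrices $U_1,\dots,U_T$ whose columns $\theta_{t,i}$ satisfy
\begin{equation}\label{eq:incoh}
|\theta_{t,i}^\top\theta_{t',i'}|<\kappa\qquad\text{whenever }t\ne t' .
\end{equation}
Indeed, for independent Haar matrices each pair of columns violates \eqref{eq:incoh} with probability at most $2e^{-d\kappa^2/2}$, by the spherical cap bound. A union bound gives real matrices, and rational matrices are dense in the orthogonal group. Fix an integer $b\ge1$ such that all $bU_t^\top U_{t+1}$ are integer matrices, and fix $\delta\in(0,1/4)$.

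\begin{lemma}\label{lem:cell}
There are an integer $m$ and smooth maps $g:\R^d\to[-\frac12,\frac12]$ and $\rho:\R^d\to\R^d$, with $g$ and $\rho-\mathrm{id}$ periodic under $m\Z^d$, that have the following properties.
\begin{enumerate}
\item The map $\rho$ fixes every point of the lines $m\Z^d+\R e_i$, $1\le i\le d$.
\item For some $\mathcal L\subset\{0,\dots,m-2\}$ with at least $(1-\delta)m$ elements,
$|g((l+1)e_i)-g(le_i)|\ge1-\delta$ for all $l\in\mathcal L$ and all $i$.
\item At each point there are $i$, $\chi\in[0,1]$ and $\sigma\in[-1,1]$ such that $\nabla g$ is within $\delta$ of $\chi\sigma e_i$, and the Jacobian of $\rho$ is within $\delta$ of $(1-\chi)I+\chi e_ie_i^\top$ in spectral norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=\delta/4$. Choose a smooth $A:\R\to[0,1]$ that equals one on $[a,1-a]$ and has compact support in $(a/2,1-a/2)$. Choose $0<c<a/2$ with $c\max|A'|\le\delta/2$. Choose a smooth $C:[0,\infty)\to[0,1]$ that equals one near zero, has compact support in $[0,c)$, and satisfies $|\tau C'(\tau)|\le\delta/2$. A slowly varying function of $\log\tau$ will do.

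For $z\in\Z^d$ and an index $i$, write $u^\perp=(I-e_ie_i^\top)(u-z)$ and consider the tube
\[
a/2<u_i-z_i<1-a/2,\qquad|u^\perp|<c .
\]
These tubes are disjoint, since $u_i$ is the only coordinate farther than $a/2$ from $\Z$, and $z$ is then determined. In each tube set
\[
\chi(u)=A(u_i-z_i)\,C(|u^\perp|),\quad\rho_0(u)=u-\chi(u)u^\perp .
\]
Elsewhere set $\chi=0$ and $\rho_0(u)=u$. The Jacobian of $\rho_0$ is $(1-\chi)I+\chi e_ie_i^\top-u^\perp\nabla\chi^\top$, and $|u^\perp||\nabla\chi|\le\delta$. A grid line meets a tube only along its axis, where $u^\perp=0$.

Mollify $\operatorname{dist}(\tau,2\Z)-\frac12$ to obtain a smooth $\omega$ with $|\omega|\le\frac12$, $|\omega'|\le1$, and $|\omega(l+1)-\omega(l)|\ge1-\delta$ for integers $l$. Put $\rho(u)=m\rho_0(u/m)$. Put $g(u)=\chi(u/m)\,\omega(u_i-mz_i)$ when $u/m$ lies in the tube $(z,i)$, and $g=0$ elsewhere. Then $\nabla g=\chi\omega'e_i+\omega\nabla\chi/m$. All claims hold for large $m$, with $\mathcal L=\{l:am\le l\le(1-a)m-1\}$.
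\end{proof}

For an integer $n$ to be chosen in Lemma~\ref{lem:compare}, define scales and lattices
\begin{gather*}
s_t=2(nbm)^{t-T},\qquad r_t=ms_t,\\
\Lambda_0=s_1U_1\Z^d,\qquad\Lambda_t=r_tU_t\Z^d\quad(1\le t\le T).
\end{gather*}
By the choice of $b$,
\begin{equation}\label{eq:nest}
s_t\theta_{t,i}\in\Lambda_{t-1},\qquad\Lambda_t\subset\Lambda_{t-1}.
\end{equation}
Given offsets $o_t$ in the finite groups $\Lambda_0/\Lambda_t$, start from $w_0=u$ and set
\begin{equation}\label{eq:chain}
\begin{aligned}
g_t(u)&=s_t\,g\big(U_t^\top(w_{t-1}-o_t)/s_t\big),\\
w_t&=o_t+s_tU_t\,\rho\big(U_t^\top(w_{t-1}-o_t)/s_t\big).
\end{aligned}
\end{equation}
By periodicity the representatives of the offsets do not matter. Note that $g_t$ depends only on $u$ and $o_1,\dots,o_t$.

\begin{lemma}\label{lem:lip}
For all offsets, $u\mapsto(g_1(u),\dots,g_T(u))$ has Lipschitz constant at most
\[
L_0=(1-\kappa^2)^{-1/2}+\sqrt T\big((1+\delta)^T-1\big).
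\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cell}, row $t$ of the Jacobian is within $(1+\delta)^T-1$ of
\[
\chi_t\sigma_t\theta_t^\top S_{t-1}\cdots S_1,\qquad S_j=(1-\chi_j)I+\chi_j\theta_j\theta_j^\top,
\]
where $\theta_j$ is some column of $U_j$. The matrix with these rows is affine in each $\chi_j$ separately, so its norm is largest when all $\chi_j\in\{0,1\}$. In that case let $t_1<t_2<\cdots$ be the indices with $\chi_t=1$. By \eqref{eq:incoh}, row $t_j$ has norm at most $\kappa^{j-1}$, and the other rows vanish. The norm is therefore at most $(1-\kappa^2)^{-1/2}$.
\end{proof}

The early answers have small amplitude. To give all answers the same size, we run copies in parallel. We treat two cases at once:
\[
\text{(a)}\ \ M_t=4/s_t^2=(nbm)^{2(T-t)},\qquad\text{(b)}\ \ M_t=1 .
\]
Let $M=M_1$ and $u=(u^1,\dots,u^M)\in\R^{dM}$. For each $t$, partition $\{1,\dots,M\}$ into consecutive blocks of size $M_t$. A \emph{query} $q_t$ consists of one such block $A_t$ and an offset $o_t^j$ for every copy $j$. The \emph{answer} $G_t(u,q_{\le t})\in\R^M$ has component $j$ equal to $g_t(u^j)$, computed with the offsets of copy $j$, if $j\in A_t$, and equal to zero otherwise. Then $|G_t|\le1$, and $(G_1,\dots,G_T)$ is $L_0$-Lipschitz in $u$ for every sequence of queries.

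\subsection{Propagation of Energy across Scales}
We test a certificate on random data and queries. Let $\nu>0$. Independently for each copy, draw $X^j\in\Lambda_0$ with probability proportional to $e^{-\nu|X^j|}$. Draw independent uniform indices $i_t^j\in\{1,\dots,d\}$ and $l_t^j\in\{0,\dots,m-1\}$, and set
\[
h_t^j=s_t\theta_{t,i_t^j},\qquad o_t^j=X^j-l_t^jh_t^j\pmod{\Lambda_t}.
\]
Finally, draw an independent uniform copy $J$, and let $A_t$ be the block containing $J$. We write $i_t,l_t,h_t$ for the variables of copy $J$. For $v\in\R^d$, $X+v$ means that $v$ is added to copy $J$ only.

For a Hilbert space valued map $\psi(u,q)$ that is Lipschitz in $u$, define
\begin{equation}
[\psi]_t=s_t^{-1}\big\|\psi(X+h_t,q)-\psi(X,q)\big\|,
\end{equation}
where $\|\cdot\|^2=\E|\cdot|^2$. The same queries appear in both terms. The next lemma is the only place where we use that the storage is quadratic.

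\begin{lemma}\label{lem:compare}
If $n$ is large enough and then $\nu$ is small enough, the following holds for all $t<T$. Every $\psi$ that depends only on $(u,q_{\le t})$ satisfies
\[
[\psi]_{t+1}\le(1+\delta)[\psi]_t .
\]
The choices of $n$ and $\nu$ do not depend on $\psi$ or on the Hilbert space.
\end{lemma}

\begin{proof}
We suppress $q$. By \eqref{eq:nest}, replacing $X$ by $X+v$ with $v\in\Lambda_t$ leaves $q_{\le t}$ unchanged. It changes probabilities by a factor of at most $e^{\nu|v|}$. Only finitely many such shifts occur below, so they preserve norms up to a factor that tends to one as $\nu\to0$, uniformly in $\psi$. We write $\lesssim$ for inequality up to such a factor.

\emph{Step 1: passing to the grid vertices.} Let $Z=X-l_th_t$, and use $Z$ in place of $X$ as a variable. Since $h_t\in\Lambda_{t-1}$, the queries $q_{\le t}$ are then functions of the variables other than $(i_t,l_t)$. Up to a factor $e^{\pm\nu r_t}$ in the probabilities, $(i_t,l_t)$ is uniform and independent of those variables. For $0\le l\le m$, the Cauchy--Schwarz inequality gives
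\begin{multline*}
|\psi(Z+lh_t)-\psi(Z)|^2\\
\le m\sum_{l'=0}^{m-1}|\psi(Z+(l'+1)h_t)-\psi(Z+l'h_t)|^2 .
\end{multline*}
The expectation of the right side is $\lesssim\mathcal E^2$, where $\mathcal E=r_t[\psi]_t$. For $z\in\Z^d$ put $W_z=\psi(Z+r_tU_tz)$. Taking $l=l_t$ and then $l=m$ yields
\begin{equation}\label{eq:vertex}
\|\psi(X)-W_0\|\lesssim\mathcal E,\quad\frac1d\sum_{j=1}^d\|W_{e_j}-W_0\|^2\lesssim\mathcal E^2 .
\end{equation}

\emph{Step 2: smoothing.} Let $\bar W_z$ be the average of $W_{z+v}$ over $v\in\{0,\dots,\lceil\sqrt n\rceil-1\}^d$, and let $B_j(z)=\bar W_{z+e_j}-\bar W_z$. Below, $C$ denotes constants that depend only on $d$ and $b$. Every unit increment of $W$ has norm $\lesssim\sqrt d\,\mathcal E$. Therefore
\begin{gather*}
\|W_z-\bar W_z\|\lesssim C\sqrt n\,\mathcal E,\qquad\|B_j(0)\|\lesssim\|W_{e_j}-W_0\|,\\
\|B_j(z+e_k)-B_j(z)\|\lesssim C\mathcal E/\sqrt n .
\end{gather*}
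The last bound holds because the two averaging cubes differ in a fraction at most $1/\sqrt n$ of their points.

\emph{Step 3: rotating the basis.} The vectors $a_i=bU_t^\top\theta_{t+1,i}$ lie in $\Z^d$ and satisfy $\sum_ia_ia_i^\top=b^2I$. Following a shortest lattice path from $0$ to $a_i$ gives
\[
\Big\|\bar W_{a_i}-\bar W_0-\sum_j(a_i)_jB_j(0)\Big\|\lesssim C\mathcal E/\sqrt n .
\]
Since the norm comes from an inner product,
\[
\sum_i\Big\|\sum_j(a_i)_jB_j(0)\Big\|^2=b^2\sum_j\|B_j(0)\|^2\lesssim db^2\mathcal E^2 .
\]
Also $\|\bar W_{na_i}-\bar W_0\|\lesssim n\|\bar W_{a_i}-\bar W_0\|$. Combining these bounds,
\begin{equation}\label{eq:long}
\Big(\frac1d\sum_i\|W_{na_i}-W_0\|^2\Big)^{1/2}\lesssim(nb+C\sqrt n)\,\mathcal E .
\end{equation}

\emph{Step 4: returning to $X$.} The vector $h_{t+1}$ is uniform on the vectors $v_i=r_tU_t(na_i)\in\Lambda_t$ and independent of $(X,J,q_{\le t})$. Shifting the first bound in \eqref{eq:vertex} gives $\|\psi(X+v_i)-W_{na_i}\|\lesssim\mathcal E$. With \eqref{eq:long} we obtain
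\[
s_{t+1}[\psi]_{t+1}\lesssim(nb+C\sqrt n+2)\,r_t[\psi]_t .
\]
Since $s_{t+1}=nbr_t$, the claim follows.
\end{proof}

Fix such $n$ and $\nu$, with $e^\nu\le1+\delta$. Choose $R_0$ so that $|X|\le R_0-2$ with probability at least $1-\delta$.

\begin{lemma}\label{lem:answer}
Let $\hat G_t(u,q_{\le t})\in\R^M$ be Lipschitz in $u$, with $|\hat G_t-G_t|\le\eta'$ whenever $|u|\le R_0$. Then
\[
[\hat G_t]_t\ge1-3\delta-\frac{2(1+\delta)\eta'}{s_t\sqrt{M_t}} .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $l_t\in\mathcal L$ and $|X|\le R_0-2$. It has probability at least $1-2\delta$. By \eqref{eq:nest}, both $X^J$ and $X^J+h_t$ lie on the grid lines $o_j^J+\Lambda_j+\R h_j$ of every stage $j<t$. The earlier stages of \eqref{eq:chain} therefore fix both points. By part 2 of Lemma~\ref{lem:cell}, on $\Omega$ component $J$ of $G_t(X+h_t)-G_t(X)$ has modulus at least $(1-\delta)s_t$.

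Let $F=\hat G_t-G_t$ for $|u|\le R_0$, and $F=0$ otherwise. Given $(X,q_{\le t})$, the index $J$ is uniform on $A_t$. Hence $\E|F^J(X)|^2\le\eta'^2/M_t$. The substitution $(X,l_t)\mapsto(X+h_t,l_t+1)$ is defined and injective on $\Omega$. It preserves $q_{\le t}$ and changes probabilities by a factor of at most $e^{2\nu}$. Hence
\[
\E\big[1_\Omega|F^J(X+h_t)|^2\big]\le(1+\delta)^2\eta'^2/M_t .
\]
Apply the triangle inequality to component $J$ on $\Omega$, and use $(1-\delta)\sqrt{1-2\delta}\ge1-3\delta$.
\end{proof}

\subsection{Application to Autoregressive Estimators}

\begin{theorem}\label{thm:lower}
Let $N,D\ge0$ and $\varepsilon>0$. In each of the following cases there are a radius $R$ and a compactly supported ReLU network $f:\R^{p(N+1)}\to\R^p$, with gain at most one and $|f|\le1$, for which the stated bound holds. The bound applies to every model that has a quadratic certificate of level $\gamma$ and reproduces $f$ with delay $D$ and error $\eta$ on radius $R$.
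\begin{enumerate}
\item[(a)] For a suitable $p$ and all $\eta\ge0$,
\[
\gamma\ge(1-\eta-\varepsilon)\sqrt{1+\lfloor N/(D+1)\rfloor}.
\]
\item[(b)] For $p=1$, provided $N\ge N_0(\varepsilon)$, and for all $\eta$ below a positive number that depends on $f$,
\[
\gamma\ge(1-\varepsilon)\sqrt{N/(D+1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\kappa$ small in terms of $\varepsilon$. In case (a), take $T=1+\lfloor N/(D+1)\rfloor$, any $d$ satisfying \eqref{eq:dim}, $\ell=1$, and $p=dM$. In case (b), take $\ell=d=\lceil\sqrt N\rceil$ and $T=1+\lfloor(N-d+1)/(D+1)\rfloor$, so that \eqref{eq:dim} holds for large $N$. Choose $\delta$ small in terms of $T$ and $\varepsilon$. In both cases $u\in\R^{dM}$ splits into $\ell$ samples $u_0,\dots,u_{\ell-1}\in\R^p$, and we pad the answers with zeros so that they lie in $\R^p$. The times
\[
k_t=\ell-1+(t-1)(D+1)
\]
satisfy $k_T\le N$.

\emph{Step 1: the estimator.} For $0\le j\le k_T$, let the positive integer $\lambda_j(q)$ encode, injectively, the position $j$ together with the queries $q_t$ for which $k_t\le j$. Let $B\ge4R_0$ and $c_j(q)=B\lambda_j(q)e_1$. We say that a sample $y$ has \emph{label} $\lambda$ if $|e_1^\top y/B-\lambda|<1/2$. Let $\beta:\R\to[0,1]$ be smooth, equal to one on $[-\frac14,\frac14]$, and compactly supported in $(-\frac12,\frac12)$. Define
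\begin{align*}
f_0(\Y_{k,N})=\sum_{t,\ q_{\le t}}&\ \prod_{j=0}^{k_t}\beta\Big(\frac{e_1^\top y_{k-k_t+j}}B-\lambda_j(q)\Big)\\
&\times G_t\big((y_{k-k_t+j}-c_j(q))_{j<\ell},\,q_{\le t}\big).
\end{align*}
A term is \emph{active} if all its samples have the labels that it tests. Inactive terms vanish together with their derivatives. The label of $y_k$ determines $(t,q_{\le t})$, so at most one term is active and $|f_0|\le1$.

\emph{Step 2: its gain.} Consider the Jacobian of the map from $(y_0,\dots,y_K)$ to $(f_0(\Y_{k,N}))_{k=N}^K$ at an arbitrary sequence. Differentiating the factors $\beta$ contributes a matrix of norm at most $(N+1)\max|\beta'|/B$, which is below $\delta$ for large $B$.

For the remaining part, group the active terms by their starting time $k-k_t$. Different groups read disjoint data samples, because a label records its position. Within a group all terms read the same data. Their queries are initial segments of a single sequence, because each term tests the labels of the earlier ones. The block of a group thus consists of rows of the Jacobian of $(G_1,\dots,G_T)$, scaled by numbers in $[0,1]$. It follows that $f_0$ has gain at most $L_0+\delta$.

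\emph{Step 3: conversion to a ReLU network.} Let $R=R_0+\max|c_j(q)|$. Multiply $f_0$ by a smooth, compactly supported, slowly varying cutoff with values in $[0,1]$ that equals one when all $|y_j|\le R$. As in Step 2, this adds at most $\delta$ to the gain. Then interpolate linearly on a fine standard triangulation of a cubic grid. The interpolation error tends to zero both uniformly and in Lipschitz constant, and the gain of a map is at most $\sqrt{N+1}$ times its Lipschitz constant.

We obtain a continuous piecewise affine $f_1$ with compact support, $|f_1|\le1$, gain at most $L_1=L_0+3\delta$, and $|f_1-f_0|\le\delta s_1$ when all $|y_j|\le R$. Every continuous piecewise affine map with finitely many pieces is a ReLU network \cite{arora}. Set $f=f_1/L_1$.

\emph{Step 4: testing a model.} Given $u$ and $q$, feed the model
\[
y_{N+j}=\begin{cases}c_j(q)+u_j,&0\le j<\ell,\\c_j(q),&\ell\le j\le k_T,\end{cases}
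\]
with all other samples zero. If $|u|\le R_0$, all samples have norm at most $R$ and $f_0(\Y_{N+k_t,N})=G_t(u,q_{\le t})$.

Take a certificate for the horizon $N+k_T+D$. Let $\hat G_t$ be the first $M$ components of $L_1\pi_{N+k_t+D}$, and let $\psi_t=L_1\xi_{N+k_t+D+1}$. Since $k_t+D<k_{t+1}$ for $t<T$, both depend only on $(u,q_{\le t})$. For $|u|\le R_0$ we have $|\hat G_t-G_t|\le L_1\eta+\delta s_1$.

For two data vectors and the same queries, summing \eqref{eq:cert} gives
\begin{align*}
|\Delta\psi_1|^2+|\Delta\hat G_1|^2&\le L_1^2\gamma^2|\Delta u|^2,\\
|\Delta\psi_t|^2+|\Delta\hat G_t|^2&\le|\Delta\psi_{t-1}|^2\qquad(t\ge2).
\end{align*}
In particular, all these maps are Lipschitz in $u$. Apply inequality $t$ to the pair $(X,X+h_t)$ and use Lemma~\ref{lem:compare}:
\begin{align*}
[\psi_1]_1^2+[\hat G_1]_1^2&\le L_1^2\gamma^2,\\
[\psi_t]_t^2+[\hat G_t]_t^2&\le[\psi_{t-1}]_t^2\le(1+\delta)^2[\psi_{t-1}]_{t-1}^2 .
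\end{align*}
Telescoping gives $\sum_t[\hat G_t]_t^2\le(1+\delta)^{2T}L_1^2\gamma^2$. By Lemma~\ref{lem:answer},
\begin{equation}\label{eq:final}
\frac{(1+\delta)^TL_1\gamma}{\sqrt T}\ge1-3\delta-\frac{2(1+\delta)(L_1\eta+\delta s_1)}{\min_ts_t\sqrt{M_t}} .
\end{equation}
The choices of $\kappa$ and $\delta$ make $(1+\delta)^TL_1$ as close to one as we wish. In case (a) the minimum equals $2$ and $s_1\le2$, which gives $\gamma\ge(1-\eta-\varepsilon)\sqrt T$. In case (b) the minimum equals $s_1$, so for $\eta\le\delta s_1/L_1$ the right side of \eqref{eq:final} is at least $1-8\delta$. Since $T\ge(N-\sqrt N)/(D+1)$, the claim follows for large $N$.
\end{proof}

The two theorems together determine the approximation power of certified models. The case $D=0$ of the following statement is \eqref{eq:headline}.

\begin{corollary}
Suppose that $D+1$ divides $N$. For an estimator $f$ and a radius $R$, consider the infimum of the errors of models with delay $D$ and a quadratic certificate of level $\gamma$. The supremum of this quantity over all $p$, $R$ and $f$ with gain at most one and $|f|\le1$ equals
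\[
\max\bigg\{0,\ 1-\frac{\gamma}{\sqrt{1+N/(D+1)}}\bigg\}.
\]
\end{corollary}

\begin{proof}
For the upper bound, multiply the exact model of Theorem~\ref{thm:upper} by $\min\{1,\gamma/\Gamma\}$. For the lower bound, let $\varepsilon\to0$ in Theorem~\ref{thm:lower}(a).
\end{proof}

\section{Examples}
We close with a linear and a nonlinear example, which lie at opposite extremes.

\subsection{Linear Estimators}
Let $p=1$ and $f(\Y_{k,N})=\sum_{i=0}^Nw_iy_{k-i}$. The gain is $\max_\vartheta|\sum_jw_je^{\mathrm ij\vartheta}|$. One multiplier per measurement, as in item 3 of Remark~\ref{rem:cover}, certifies no less than $\sum_i|w_i|$, as one sees by taking $\Delta y_{k-i}=\operatorname{sign}w_i$. The bounded real lemma removes this gap entirely, with no delay. Theorem~\ref{thm:lower} shows that for nonlinear estimators, in the worst case, no quadratic storage improves on the elementary choice $\tau_0=\dots=\tau_N=1$.

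\subsection{A Nonlinear System with No Certificate}

\begin{proposition}
There is a causal time-invariant system with scalar input and output and incremental $\ell_2$ gain at most one that is not reproduced exactly by any model with a quadratic certificate, whatever the level and the delay.
\end{proposition}

\begin{proof}
For $j\ge1$, take $f_j$ and $R_j$ from Theorem~\ref{thm:lower}(b) with $\varepsilon=1/2$, delay $j$, and a sufficiently large $N_j\ge16^j(j+1)$. Enlarge $R_j$ so that $f_j$ vanishes unless all its arguments lie in $[-R_j,R_j]$. Choose $t_j$ so that the intervals $I_j=t_j+[-R_j,R_j]$ are disjoint and avoid zero. With $y_k=0$ for $k<0$, let the output at time $k$ be
\[
\sum_{j\ge1}2^{-j}f_j(y_{k-N_j}-t_j,\dots,y_k-t_j).
\]
Term $j$ vanishes for $k<N_j$, so the gain is at most one by the triangle inequality. For inputs with values in $I_j$, only term $j$ remains.

Suppose that a model of level $\gamma$ reproduces this system with delay $D$, and let $j\ge D$. Delay its output by another $j-D$ steps, which preserves the level if the buffered outputs are appended to $\xi_k$. Shift its input by $t_j$ and multiply its output by $2^j$. The result reproduces $f_j$ exactly on radius $R_j$, so $2^j\gamma\ge4^j/2$. This fails for large $j$.
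\end{proof}

\section{Conclusion}
Quadratic certificates are lossless for linear dynamics and for static nonlinearities, but they lose a factor $\sqrt{N+1}$ in the worst case when the two are combined. No increase in width, depth or state dimension repairs this. A detector can recover the true gain by postponing its alarms, whereas an estimator inside a feedback loop usually cannot wait.

The lower bound has limits. It is a worst-case statement, and its examples use large networks, an exponentially large input range and, in case (a), many sensors. It concerns certified gains, so it does not bound actual false alarm rates or the measurement-dependent ellipsoids of \cite{hfr}. It also does not apply to state-dependent metrics or to multipliers that couple different time steps. Any delay-free architecture that is universal for a prescribed gain must go beyond Definition~\ref{def:cert}, and these are natural ways to do so.

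\appendices
\section{Comparison with the Unrolled Semidefinite Program}
One might hope to avoid Theorem~\ref{thm:lower} by unrolling a network in time and solving a single SDP with no storage function. We show that this still yields a quadratic certificate.

Let the neurons at time $k$ be $z_k=\max(0,a_k)$, where $a_k$ and $\pi_k$ are affine in $(y_{\le k},z_{\le k})$ and $z_k$ is determined by $y_{\le k}$. Let $\mu_k(\Delta a_k,\Delta z_k)$ be any quadratic form that is nonnegative on all increments of the ReLU map. Treating $\Delta y$ and $\Delta z$ as free variables, put
\[
Q_k=\gamma^2|\Delta y_k|^2-|\Delta\pi_k|^2-\mu_k(\Delta a_k,\Delta z_k).
\]
The unrolled SDP asks that $\sum_{k=0}^KQ_k$ be positive semidefinite.

Following the available storage construction of \cite{willems}, let $V_k$ be the supremum of $-\sum_{j=k}^KQ_j$ over the variables at times $k,\dots,K$, with $V_{K+1}=0$. It is at most $\sum_{j<k}Q_j$, so it is finite and hence a quadratic form in $(\Delta y_{<k},\Delta z_{<k})$, with $V_0=0$. Every pair $(\Delta a,0)$ is an increment of the ReLU map, so setting the later variables to zero shows that $V_k\ge0$. Thus $V_k=|\Delta\xi_k|^2$ for a linear function $\xi_k$ of $(y_{<k},z_{<k})$. By construction $V_k\ge V_{k+1}-Q_k$. Along actual trajectories $\mu_k\ge0$, which gives \eqref{eq:cert}.

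\end{document}
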